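\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\title{Learning Games in Sub-linear Space:\\ Randomness or Brute Force}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many rounds a deterministic learner with sub-linear memory needs to reach the value of an unknown zero-sum game. With $n$ actions and $\widetilde O(n)$ bits, multiplicative weights gets within $\eps$ of the value in $O(\eps^{-2}\log n)$ rounds. We show that with $n^{0.99}$ bits it takes $n^{\Theta(\eps^{-2}\log n)}$ rounds, even when the opponent has only $\poly(n)$ actions. Exhaustive search attains this bound with $\widetilde O(\eps^{-2})$ bits. We also show that private randomness removes the obstacle: in every game of polynomial size, $\poly(\eps^{-1}\log n)$ bits give average regret $\eps$ after $\widetilde O(n/\eps^2)$ rounds, against an opponent who sees all of the learner's mixed strategies.

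The lower bound must keep the learner ignorant while showing her the same columns super-polynomially many times. It rests on a combinatorial lemma about slow walks through a small family of sets.
\end{abstract}

\section{Introduction}

Learning to play a repeated game is a central application of online prediction with expert advice. A player, Alice, has $n$ actions and faces a loss matrix that she does not know. In each round she commits to a mixed strategy, her opponent Bob picks a column, and she observes that column. Her most basic goal is to bring her loss down to the minmax value. The same loop, with Bob as an oracle that returns violated constraints, underlies many approximation algorithms for linear programs \cite{AHK12}.

The Multiplicative Weights Update (MWU) method comes within $\eps$ of the value in $O(\eps^{-2}\log n)$ rounds \cite{FS99}. It is deterministic, and it stores a weight for every action. Srinivas, Woodruff, Xu and Zhou \cite{SWXZ22} asked whether online learning needs this much memory. Peng and Zhang \cite{PZ23} showed that it does not if the losses are fixed in advance. They also proved that average regret $\eps$ requires $\Omega(\min\{\eps^{-1}\log n,n\})$ bits against an adversary who sees the learner's mixed strategy.

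Their lower bound has two special features. The adversary is confined to one $n\times n$ game, and the proof uses only that the learner reaches the value of this game. Later lower bounds \cite{PR23,WZZ23} are much larger, but give up both features: they concern regret, and their adversaries draw on exponentially many loss vectors. This leaves open the question suggested by the original proof:
\begin{center}
\emph{How long does it take to reach the value of a fixed game of polynomial size,\\ using sub-linear space?}
\end{center}
We show that the answer depends on randomness. A deterministic learner is essentially no faster than exhaustive search over sparse strategies. A learner with private coins needs only polylogarithmic space and a near-linear number of rounds.

\subsection{Our results}

The game is a matrix $A\in[0,1]^{n\times m}$ of losses for Alice, with value $v(A)$. Bob picks his column after seeing her mixed strategy. We say that Alice \emph{reaches the value up to $\eps$} in the first round in which her loss is at most $v(A)+\eps$. She need not recognize this round or do as well afterwards. Section~\ref{sec:prelim} has the formal model. We write $\widetilde O$ to suppress factors polylogarithmic in $n/\eps$.

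Our main result is a time--space trade-off that is tight up to the constant in the exponent.

\begin{theorem}[Informal, see Theorem~\ref{thm:main} and Proposition~\ref{prop:search}]\label{thm:intro-main}
Let $m=n^C$ for a large enough constant $C$, and let $n^{-0.001}\le\eps\le1/32$. Every deterministic algorithm with $n^{0.99}$ bits of memory needs $n^{\Omega(\eps^{-2}\log n)}$ rounds to reach the value of some $n\times m$ game up to $\eps$. A deterministic algorithm with $O(\eps^{-2}\log^2n)$ bits always does so in $n^{O(\eps^{-2}\log n)}$ rounds.
\end{theorem}

Two cases show the size of the gap from MWU.
\begin{itemize}
\item For constant $\eps$, cutting the memory from $\widetilde O(n)$ to $n^{0.99}$ raises the number of rounds from $O(\log n)$ to $n^{\Theta(\log n)}$.
\item For $\eps=n^{-0.001}$, the same cut raises it from $\widetilde O(n^{0.002})$ to $\exp(n^{\Omega(1)})$.
\end{itemize}
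More generally, the number of rounds with $S$ bits is $(n/S)^{\Theta(\eps^{-2}\log m)}$ over a wide range of $S$, provided that $m$ is at least a fixed power of $S$ (Corollary~\ref{cor:tight}).

With less memory, the learner can be made to lose almost everything in a square game. Bob's moves are then automatically near-best responses, close to the scenario of \cite{PZ23}.

\begin{theorem}[Informal, see Theorem~\ref{thm:square}]
For every deterministic algorithm with $n^{1/12}$ bits there is an $n\times n$ game of value at most $0.01$ in which Bob inflicts loss at least $0.99$ in each of the first $n^{\Omega(\log n)}$ rounds.
\end{theorem}

If a deterministic learner wants low regret, extra time does not help at all. She needs $\Omega(n)$ bits even in games with $O(n(n+\log T))$ columns, where $T$ is the horizon (Proposition~\ref{prop:regret}).

All of these bounds fail once Alice has coins that Bob cannot see.

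\begin{theorem}[Informal, see Theorem~\ref{thm:rand}]\label{thm:intro-rand}
A randomized algorithm with $\widetilde O(\eps^{-9}\log m)$ bits has expected average regret at most $\eps$ after $O(\eps^{-2}n\log n)$ rounds, in every $n\times m$ game and against every opponent who sees its current and past mixed strategies.
\end{theorem}

So for games of polynomial size, the $\Omega(\eps^{-1}\log n)$ bound of \cite{PZ23} is correct up to a polynomial. In self-play, the algorithm gives polylogarithmic-space dynamics for approximate coarse correlated equilibria of two-player games, an application of the kind proposed in \cite{PZ23}.

\subsection{Technical overview}

In this overview $\eps$ is a constant, $m=\poly(n)$, and Alice has $S$ bits.

\subsubsection{Lower bound with few columns}

\paragraph{Hiding a strategy for one round}
We plant a set $K$ of $k=\Theta(\log n)$ rows, and let Bob use only columns on which $K$ has average loss noticeably below $1/2$. A uniformly random binary column costs Alice at least $1/2$ half of the time. She keeps only $S$ bits about it. For all but an $(S/n)^{\Omega(k)}$ fraction of the sets $K$, her next state could very likely also have come from a column that is legal for $K$. If Bob could create a new column in every round, an argument of this kind and a union bound over the rounds would suffice.

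\paragraph{The cost of reusing columns}
Bob has only $m$ columns. They can be chosen so that, for each state of Alice, one of them falls in a prescribed event of probability about $S/m$. He cannot count on rarer events. Let $E(t,\sigma)$ be the family of sets $K$ for which he can hold out from state $\sigma$ at time $t$ under this restriction. At the final time it contains every $K$, and we want it to be non-empty at time $0$. The one-round argument finds a successor state at which $E$ grows by only a $1/\poly(n)$ fraction. Adding up these increments gives merely a polynomial bound.

\paragraph{Slowing down the growth}
Two further facts are available. There are only about $2^S$ sets $E(t,\sigma)$. Also, the increment can be made small under any measure we like, as long as that measure is not extremely concentrated. Our main lemma says that these facts alone keep $E$ almost still for a super-polynomial time.

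To keep $E$ from gaining much mass under a measure $\nu$, it is enough to keep it from swallowing any $\nu$-large member of the family. We thin out these members by repeated halving and give the sparser samples earlier alarm thresholds. Then only $\poly(S)$ members need attention at any time. Their average is a new measure, only $\poly(S)$ times more concentrated than $\nu$, which we protect recursively on shorter intervals. Each level of the recursion multiplies both the time and the concentration by $\poly(S)$. The number of measures and the accuracy required of them stay the same from level to level, so the depth is limited only by the concentration.

\subsubsection{An algorithm with private coins}

Alice runs MWU on a small public pool, and follows some other experts in secret. A secret expert is dropped unless it keeps beating the pool. The survivors join the pool at a time fixed in advance. Until then Bob knows nothing about them, so they contain a random sample of the experts that have often beaten the pool. Once they are public he may attack them. But he has too few columns to hurt the whole sample while favouring many of the experts it was drawn from. So the set of experts that often beat the pool shrinks as the time scale grows, and it is empty at a scale of about $n$.

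\subsection{Compared with Peng--Zhang and Peng--Rubinstein}

\paragraph{Lower bound}
The argument of \cite{PZ23} counts the strategies that a small memory can describe. Every game has a near-optimal strategy of support $O(\eps^{-2}\log m)$ \cite{Alt94,LY94}, so such a count cannot exceed $O(\eps^{-2}\log m\log n)$ bits. Peng and Rubinstein \cite{PR23} prove that sub-linear regret requires $\widetilde\Omega(\sqrt n)$ bits against an adversary who sees past actions, and $\Omega(n)$ bits against one who sees the mixed strategy. Woodruff, Zhang and Zhou \cite{WZZ23} give near-tight regret bounds for deterministic binary prediction. The bounds of \cite{PZ23,PR23} cover randomized algorithms, which ours cannot. None of the three gives a super-polynomial bound on the time to reach the value.

\paragraph{Upper bound}
Against oblivious adversaries, the algorithm of \cite{PZ23} was improved in \cite{ACNS23,PR23}, and the optimal regret is $\widetilde\Theta(\sqrt{nT/S})$ \cite{SWXZ22,PR23}. For games, the best earlier guarantee we know is the adaptive algorithm of \cite{PR23}. It uses $\widetilde O(\sqrt n/\eps)$ bits and must conceal its mixed strategy. Our algorithm takes its epochs and pool from \cite{SWXZ22,PZ23}, and the idea of watching an expert before playing it from \cite{PR23}. The new ingredient is a multi-scale use of the sampling argument behind $\eps$-nets \cite{HW87}.

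\subsection{Related work}

\paragraph{Time--space trade-offs for learning}
Raz \cite{Raz18} proved that learning parities takes either quadratic memory or exponentially many samples, and Kol, Raz and Tal \cite{KRT17} treated sparse parities. There the learner receives independent samples from an exponentially large domain. Here the entire input has polynomial size, and the hardness comes from the order in which its pieces are repeated.

\paragraph{Optimization with limited memory}
Memory--query trade-offs for convex optimization and feasibility begin with \cite{MSSV22}. See \cite{Bla24,MNS26}, and \cite{YB26} for exponential trade-offs at high accuracy. These works study Euclidean problems, in which a solution takes linear space to write down. Our problem is hard at constant accuracy and has solutions of polylogarithmic size.

\paragraph{Small pools and adversary models}
Recent work on oblivious losses limits the number of experts queried per round \cite{BGWWZ26} or ever followed \cite{AFKKST26}. The adaptive adversary of \cite{PZ23} is defined as seeing the mixed strategy, and is also described there as seeing the internal randomness, as in the white-box model \cite{ABJ22}. The two descriptions agree for deterministic algorithms. Theorem~\ref{thm:intro-rand} is for the first one only.

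\subsection{Organization}
Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:guard} proves the combinatorial lemma, and Section~\ref{sec:lower} derives the bounds for deterministic algorithms. Section~\ref{sec:rand} gives the randomized algorithm. Section~\ref{sec:con} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations}
We assume $n,m\ge2$. The set of distributions on $[n]=\{1,\dots,n\}$ is $\Delta_n$, and $\log$ is the natural logarithm. Rows are also called experts. An inequality between measures is meant pointwise.

\subsection{Learning in an unknown game}

Let $A_j$ be the $j$-th column of $A$. The value is $v(A)=\min_{p\in\Delta_n}\max_j\langle p,A_j\rangle$.

\begin{definition}[Repeated game]
A matrix $A\in[0,1]^{n\times m}$ is fixed before play. Bob knows $A$ and Alice's algorithm, but not her coins. In round $t=1,\dots,T$:
\begin{itemize}
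\item Alice announces $p_t\in\Delta_n$;
\item Bob, having seen $p_1,\dots,p_t$, picks $j_t\in[m]$;
\item Alice observes $j_t$ and $\ell_t=A_{j_t}$, suffers loss $\langle p_t,\ell_t\rangle$, and updates her memory.
\end{itemize}
Her regret is $\sum_t\langle p_t,\ell_t\rangle-\min_i\sum_t\ell_t(i)$.
\end{definition}

Since $\min_i\sum_t\ell_t(i)\le v(A)T$, regret at most $\eps T$ implies that Alice reaches the value up to $\eps$.

\begin{definition}[Deterministic algorithm]
A deterministic $S$-bit algorithm has state space $\Sigma=\{0,1\}^S$, an initial state $\sigma_0$, and arbitrary maps $p_t:\Sigma\to\Delta_n$ and $\tau_t:\Sigma\times[m]\times[0,1]^n\to\Sigma$. In round $t$ it plays $p_t(\sigma_{t-1})$ and moves to $\sigma_t=\tau_t(\sigma_{t-1},j_t,\ell_t)$.
\end{definition}

The lower bounds thus grant Alice a free clock and unlimited resources within a round. Our algorithms ignore $j_t$ and read only those entries of $\ell_t$ that belong to stored experts.

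\subsection{Algorithmic and mathematical tools}

\begin{lemma}[MWU, see \cite{AHK12}]\label{lem:mwu}
Let $\eta\in(0,1)$ and $L=\lceil4\eta^{-2}\log n\rceil$. On at most $n$ experts with losses in $[0,1]$, MWU with learning rate $\eta/2$ has regret at most $\eta L$ on every sequence of at most $L$ rounds. Its mixed strategy is a function of the experts' cumulative losses.
\end{lemma}

We always feed MWU the losses rounded down to multiples of $\eta$. This adds at most $\eta$ per round to the regret, and makes $O(\log(n/\eta))$ bits per expert sufficient.

\begin{lemma}[Hoeffding]
A sum of $k$ independent random variables, each confined to an interval of length $w$, exceeds its mean by $u$ or more with probability at most $\exp(-2u^2/(kw^2))$. The same holds for deviations below the mean.
\end{lemma}

\begin{lemma}[few biased coordinates]\label{lem:entropy}
Let $\cD$ be a product distribution on $\{0,1\}^n$, and let $P$ be a distribution with $P\le D\cdot\cD$. Then $\sum_i(\E_Px_i-\E_{\cD}x_i)^2\le\frac12\log D$.
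\end{lemma}
\begin{proof}
The relative entropy of $P$ with respect to $\cD$ is at most $\log D$. As $\cD$ is a product, it is at least the sum of the relative entropies of the marginals. Apply Pinsker's inequality to each of them.
\end{proof}

\section{The building block}\label{sec:guard}

Let $R\ge4$ and $1\le H\le R$ be integers, and put $T=R^H$. Let $\cU$ be a finite set with uniform probability measure $\mu$, and let $\cE$ be a family of at most $2^{R-1}$ subsets of $\cU$. A \emph{guard} and a \emph{walker} play from a given set $E_0\in\cE$. In step $t=1,\dots,T$:
\begin{itemize}
\item the guard names a measure $\nu_t$ on $\cU$ with $\nu_t(\cU)\le1$ and $\nu_t\le T^7\mu$;
\item the walker must move to a set $E_t\in\cE$ with $\nu_t(E_t\setminus E_{t-1})\le R^{-10}$.
\end{itemize}

\begin{lemma}[guard lemma]\label{lem:guard}
The guard has a strategy under which every complete play satisfies $\mu(E_T\setminus E_0)<R^{-7}$.
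\end{lemma}

Naming $\mu$ in every step only gives the bound $TR^{-10}$, which is useless for $H\ge10$. Our strategy combines nested subsampling, in the spirit of \cite{TZ05}, with rebuilding on aligned time intervals, as in \cite{BS80}.

\subsection{The guard's strategy}

Put $\gamma=R^{-7}$. For $0\le h\le H$, a \emph{block of level $h$} is an interval of steps $I=(a,a+R^h]\subseteq(0,T]$ with $R^h$ dividing $a$. At time $a$, that is, once $E_a$ is known, the guard gives $I$ a measure $\nu_I$ with $\nu_I(E_a)=0$. The aim is to keep $\nu_I(E_t)<\gamma$ throughout $I$.

\paragraph{Landmarks}
For each $G\in\cE$ with $\nu_I(G)\ge\gamma$, the probability measure
\[
\phi=\nu_I(\,\cdot\,\cap G)/\nu_I(G)
\]
is a \emph{landmark} of $I$. Note that $\phi\le\nu_I/\gamma$. The quantity $\phi(E_t)$ starts at $0$ and equals $1$ if $E_t=G$.

Let $\cN_R$ be the set of landmarks of $I$. We choose subsets $\cN_R\supseteq\cN_{R-1}\supseteq\dots\supseteq\cN_0$ as follows. Given $\cN_r$ with $r\ge1$, define for each $E\in\cE$
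\[
\cA_r(E)=\{\phi\in\cN_r:\ \phi(E)\ge(r-1)/R\}.
\]
Colour $\cN_r$ at random with two colours. A set with more than $R$ elements is monochromatic with probability at most $2^{-R}$, and there are at most $2^{R-1}$ sets $\cA_r(E)$. So there is a colouring in which no such set of size more than $R$ is monochromatic. Let $\cN_{r-1}$ be its smaller colour class. Then
\begin{equation}\label{eq:hit}
|\cA_r(E)|>R\quad\Longrightarrow\quad\cA_r(E)\cap\cN_{r-1}\ne\emptyset .
\end{equation}
The sizes at least halve each time, so $\cN_0=\emptyset$. A landmark of $I$ is \emph{active at time $t$} if it lies in $\cA_r(E_t)$ for some $r\in[R]$.

\paragraph{Measures}
The top block $(0,T]$ gets the measure $\mu(\,\cdot\,\setminus E_0)$. Blocks that start at the same time are handled from the highest level down. A block $J$ of level less than $H$ that starts at time $a$ gets
\begin{equation}\label{eq:child}
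\nu_J=R^{-3}\sum_{I\supsetneq J}\ \sum_{\substack{\phi\text{ landmark of }I,\\ \text{active at time }a}}\phi(\,\cdot\,\setminus E_a).
\end{equation}
In step $t$, the guard names the average $\nu_t$ of the measures $\nu_I$ of the $H+1$ blocks that contain $t$.

\subsection{Analysis of the strategy}

The invariant is that for every block $I=(a,b]$ and every time $t\in[a,b]$,
\begin{equation}\label{eq:inv}
\phi(E_t)<r/R\qquad\text{for all }r\in[R]\text{ and all landmarks }\phi\in\cN_r\text{ of }I.
\end{equation}

\begin{lemma}[few active landmarks]\label{lem:active}
If \eqref{eq:inv} holds for $I$ and $t$, then $\nu_I(E_t)<\gamma$, and at most $R^2$ landmarks of $I$ are active at time $t$.
\end{lemma}
\begin{proof}
If $\nu_I(E_t)\ge\gamma$, then $G=E_t$ defines a landmark with $\phi(E_t)=1$. This contradicts \eqref{eq:inv} for $r=R$. Next, $\cA_r(E_t)$ is disjoint from $\cN_{r-1}$, by \eqref{eq:inv} if $r\ge2$ and trivially if $r=1$. So \eqref{eq:hit} gives $|\cA_r(E_t)|\le R$ for each $r$.
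\end{proof}

\begin{lemma}[legal moves]\label{lem:legal}
If \eqref{eq:inv} holds for all blocks at all times before $t$, then $\nu_t(\cU)\le1$ and $\nu_t\le T^7\mu$.
\end{lemma}
\begin{proof}
Consider the blocks that contain $t$. By Lemma~\ref{lem:active}, the sum \eqref{eq:child} for such a block has at most $HR^2\le R^3$ terms. So its measure has mass at most $1$. We claim that the measure of the block of level $h$ is at most $\gamma^{-(H-h)}\mu$. This is clear for $h=H$. For smaller $h$, each term in \eqref{eq:child} is at most $\nu_I/\gamma$ for a block $I$ of level above $h$, and the claim follows by downward induction. Finally, $\gamma^{-H}=T^7$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:guard}]
We prove \eqref{eq:inv} by induction on $t$ and, for fixed $t$, on the level of $I=(a,b]$. It holds for $t=a$ because $\nu_I(E_a)=0$. Let $t>a$. The guard's moves up to step $t$ are legal by Lemma~\ref{lem:legal}. For every step $u\in(a,t]$ we have $\nu_I\le(H+1)\nu_u$. Hence every landmark $\phi$ of $I$ satisfies
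\begin{equation}\label{eq:step}
\phi(E_u\setminus E_{u-1})\le\gamma^{-1}(R+1)R^{-10}<\frac1{2R}.
\end{equation}

Suppose that $\phi\in\cN_r$ has $\phi(E_t)\ge r/R$. Let $t_0\in(a,t]$ be smallest such that $\phi(E_u)\ge(r-1)/R$ for all $u\in[t_0,t]$. Then $\phi(E_{t_0-1})\le(r-1)/R$, either by minimality or because $t_0-1=a$. By \eqref{eq:step},
\[
\phi(E_{t_0})<\frac{r-1}R+\frac1{2R}.
\]
The interval $(t_0,t]$ is a proper, possibly empty, part of $I$. Split it into maximal blocks. There are at most $2R$ of each level below that of $I$, and so at most $2R^2$ in all. Let $J=(a',b']$ be one of them. The landmark $\phi$ is active at time $a'$, so it appears in \eqref{eq:child}. The induction hypothesis applies to $J$ at time $b'$, and Lemma~\ref{lem:active} gives
\[
\phi(E_{b'}\setminus E_{a'})\le R^3\nu_J(E_{b'})<R^{-4}.
\]
Summing over these blocks, $\phi(E_t)\le\phi(E_{t_0})+2R^{-2}<r/R$, where we used $R\ge4$. This contradiction proves \eqref{eq:inv}. Lemma~\ref{lem:active}, applied to the top block at time $T$, gives $\mu(E_T\setminus E_0)<\gamma$.
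\end{proof}

\section{Full lower bound and analysis}\label{sec:lower}

\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $0<\eps\le1/32$ and
\[
\kappa=\eps^{-2}\log m,\qquad Q=\frac{n}{\kappa^3(S+\kappa)} .
\]
Suppose that $Q\ge2$ and $m\ge(S+\kappa\log n)^C$. For every deterministic $S$-bit algorithm there is a game $A\in\{0,1\}^{n\times m}$ with $v(A)\le1/2-2\eps$ in which Bob can force loss at least $1/2$ in each of the first $Q^{\kappa/C}$ rounds.
\end{theorem}

\begin{theorem}[Square games]\label{thm:square}
Fix $\alpha\in(0,1/4]$ and let $n$ be large enough. For every deterministic algorithm with $S\le n^{1/12}$ bits there is a game $A\in\{0,1\}^{n\times n}$ with $v(A)\le\alpha$ in which Bob can force loss at least $1-\alpha$ in each of the first $n^{\Omega_\alpha(\log n)}$ rounds.
\end{theorem}

\subsection{From one round to many}

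\paragraph{Hard instances}
An \emph{instance} consists of a distribution $\cD$ on $\{0,1\}^n$, a finite set $\cU$ of \emph{targets} with uniform measure $\mu$, a non-empty set $C_K\subseteq\{0,1\}^n$ of \emph{legal columns} for each $K\in\cU$, and a number $\lambda$ such that
\begin{equation}\label{eq:lambda}
\Pr_{x\sim\cD}[\langle p,x\rangle\ge\lambda]\ge1/2\qquad\text{for all }p\in\Delta_n .
\end{equation}
A \emph{summary} is a family of functions $g_c:\{0,1\}^n\to[0,1]$, indexed by $c\in\Sigma$, with $\sum_cg_c\le1$ pointwise and $\sum_c\E_{\cD}\,g_c\ge1/2$. One should read $g_c(x)$ as the chance that column $x$ hurts Alice and sends her to state $c$. For $\Gamma\subseteq\Sigma$, write $g_\Gamma=\sum_{c\in\Gamma}g_c$.

\begin{definition}[Hiding]
An instance is \emph{$(\beta,\delta,\rho)$-hiding} if for every summary there are a distribution $\pi$ on $\Sigma$ and a set $W\subseteq\cU$ with $\mu(W)\le\beta$ such that
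\[
\E_{\cD}[\mathbf 1_{C_K}\,g_\Gamma]\ge\rho\qquad\text{whenever }K\notin W\text{ and }\pi(\Gamma)>\delta .
\]
\end{definition}

\begin{proposition}[many rounds]\label{prop:lift}
Let $R\ge4$ and $H\ge1$ be integers, let $T=R^H$, and let $\delta=R^{-10}/2$. Suppose that an instance is $(\beta,\delta,\rho)$-hiding and that
\[
R\ge S+\log_2T+2,\qquad \beta T^7\le\delta,\qquad \rho m\ge R .
\]
Then for every deterministic $S$-bit algorithm there are a target $K$ and an $n\times m$ game, all of whose columns lie in $C_K$, in which Bob can force loss at least $\lambda$ in each of the first $T$ rounds.
\end{proposition}

\begin{proof}
We define sets $E(t,\sigma)\subseteq\cU$ backwards in time, starting from $E(T,\sigma)=\cU$. Call a pair $(j,x)$ \emph{good for $(K,t,\sigma)$} if
\[
x\in C_K,\qquad\langle p_t(\sigma),x\rangle\ge\lambda,\qquad K\in E\bigl(t,\tau_t(\sigma,j,x)\bigr).
\]
Put $K\in E(t-1,\sigma)$ if and only if a uniform $j\in[m]$ and an independent $x\sim\cD$ form a good pair with probability at least $\rho$. Let $\cE$ be the family of all sets $E(t,\sigma)$. Then $|\cE|\le(T+1)2^S\le2^{R-1}$, and $H\le\log_2T\le R$.

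\emph{Finding a target.} We play the walker against the guard of Lemma~\ref{lem:guard}, starting from $E(0,\sigma_0)$. Suppose that we stand at $E(t-1,\sigma)$ and the guard names $\nu_t$. By \eqref{eq:lambda}, the functions
\[
g_c(x)=\mathbf 1[\langle p_t(\sigma),x\rangle\ge\lambda]\cdot\Pr_j[\tau_t(\sigma,j,x)=c]
\]
form a summary. Take $\pi$ and $W$ from the hiding property, and let $\Gamma_K=\{c:K\in E(t,c)\}$. The probability of a good pair for $(K,t,\sigma)$ is exactly $\E_{\cD}[\mathbf 1_{C_K}g_{\Gamma_K}]$. So every $K\notin E(t-1,\sigma)\cup W$ has $\pi(\Gamma_K)\le\delta$. It follows that
\[
\E_{c\sim\pi}\,\nu_t\bigl(E(t,c)\setminus E(t-1,\sigma)\bigr)\le\delta+\nu_t(W)\le\delta+T^7\beta\le R^{-10}.
\]
Thus some $E(t,c)$ is a legal move. The play ends at the set $\cU$, so Lemma~\ref{lem:guard} gives $\mu(E(0,\sigma_0))>1-R^{-7}$. Fix any $K\in E(0,\sigma_0)$.

\emph{Choosing the columns.} Draw $x^1,\dots,x^m$ independently from $\cD$. Let $(t,\sigma)$ satisfy $K\in E(t-1,\sigma)$. The events ``$(j,x^j)$ is good for $(K,t,\sigma)$'' are independent, and their probabilities sum to at least $\rho m\ge R$. So they all fail with probability at most $e^{-R}$. There are at most $2^{R-1}$ pairs $(t,\sigma)$, so some draw contains a good pair for each of them. Take $A_j=x^j$ if $x^j\in C_K$, and let $A_j$ be any member of $C_K$ otherwise.

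Bob can compute Alice's state. In round $t$ he plays a $j$ for which $(j,x^j)$ is good for $(K,t,\sigma_{t-1})$. This inflicts loss at least $\lambda$ and maintains $K\in E(t,\sigma_t)$.
\end{proof}

\subsection{Hiding a sparse strategy}

In both theorems we fix $k\le n$ disjoint groups of $\lfloor n/k\rfloor\ge n/(2k)$ rows. A target $K$ consists of one row from each group.

For Theorem~\ref{thm:main}, let $\cD$ be uniform, let $\lambda=1/2$, and let
\[
C_K=\Bigl\{x:\ \sum_{i\in K}x_i\le(1/2-2\eps)k\Bigr\}.
\]
Condition \eqref{eq:lambda} holds by the symmetry $x\mapsto\mathbf 1-x$. A game with all columns in $C_K$ has value at most $1/2-2\eps$, since Alice can play uniformly on $K$.

\begin{lemma}[one round]\label{lem:hide}
For $\eps\le1/32$, this instance is $(\beta,\delta,\rho)$-hiding whenever
\[
\beta\ge\Bigl(\frac{24k^3(S+k+1)}n\Bigr)^{k/2},\qquad\delta\ge10e^{-4\eps^2k},\qquad\rho\le e^{-272\eps^2k}.
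\]
\end{lemma}

The proof biases the coordinates of $K$ one at a time, and skips those for which the summary would notice the bias.

\begin{proof}
Fix a summary. Put $a_c=\E g_c$ and $\Sigma'=\{c:a_c\ge2^{-S-2}\}$. Then $\sum_{c\in\Sigma'}a_c\ge1/4$. Let $\pi$ be the distribution on $\Sigma'$ proportional to $a_c$.

Write $y_i=1-2x_i$ and $\xi=16\eps\le1/2$. For $X\subseteq[n]$ with $|X|\le k$, define
\[
f_X(x)=\prod_{i\in X}(1+\xi y_i),\qquad a_c^X=\E[g_cf_X],\qquad\Psi(X)=\sum_{c\in\Sigma'}\frac{a_c^2}{a_c^X}.
\]
Under the density $f_X$ the $y_i$ are independent, with mean $\xi$ on $X$ and mean $0$ elsewhere. Also, $\Psi(\emptyset)\le1$.

\emph{Few rows increase $\Psi$.} For $c\in\Sigma'$, let $u_{c,i}$ be the mean of $y_i$ under the density $g_cf_X/a_c^X$. Since $2^{-k}\le f_X\le(3/2)^k$, this density is at most $3^k2^{S+2}$. By Lemma~\ref{lem:entropy},
\[
\sum_iu_{c,i}^2\le2\log(3^k2^{S+2})\le3(S+k+1).
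\]
Let $u_i$ be the average of $|u_{c,i}|$ over $c\in\Sigma'$, with weights proportional to $a_c^2/a_c^X$. By convexity, $\sum_iu_i^2\le3(S+k+1)$. For $i\notin X$ we have $a_c^{X\cup\{i\}}=a_c^X(1+\xi u_{c,i})$. Using $1/(1+z)\le1+2|z|$ for $|z|\le1/2$, we get
\[
\Psi(X\cup\{i\})\le(1+u_i)\Psi(X).
\]
Hence at most $3k^2(S+k+1)$ rows $i\notin X$ increase $\Psi$ by a factor of more than $1+1/k$.

\emph{The exceptional targets.} Reveal a uniform target $K$ group by group, starting with $X=\emptyset$. Add the revealed row to $X$ if this multiplies $\Psi$ by at most $1+1/k$, and skip it otherwise. Given the past, a row is skipped with probability at most $q=\min\{1,6k^3(S+k+1)/n\}$. Let $W$ be the set of targets with more than $k/2$ skipped rows. A union bound over the sets of skipped groups gives $\mu(W)\le2^kq^{k/2}\le\beta$. Each $K\notin W$ has a subset $X$ with $|X|\ge k/2$ and $\Psi(X)\le e$.

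\emph{Reaching $\Gamma$ with a legal column.} Fix such $K$ and $X$, and let $\pi(\Gamma)>\delta$. We may assume $\Gamma\subseteq\Sigma'$. Then $\sum_{c\in\Gamma}a_c\ge\delta/4$, and by Cauchy--Schwarz,
\[
\E[g_\Gamma f_X]=\sum_{c\in\Gamma}a_c^X\ge\frac{(\sum_{c\in\Gamma}a_c)^2}{\Psi(X)}\ge\frac{\delta^2}{16e}\ge2e^{-8\eps^2k}.
\]
A column is legal exactly when $\sum_{i\in K}y_i\ge4\eps k$. Under $f_X$ this sum has mean at least $8\eps k$, so by Hoeffding's inequality the column is illegal with probability at most $e^{-8\eps^2k}$. As $g_\Gamma\le1$, we get $\E[\mathbf 1_{C_K}g_\Gamma f_X]\ge e^{-8\eps^2k}$. Finally, $\E f_X^2\le(1+\xi^2)^k\le e^{256\eps^2k}$, and a second use of Cauchy--Schwarz gives
\[
\E[\mathbf 1_{C_K}g_\Gamma]\ge\frac{\E[\mathbf 1_{C_K}g_\Gamma f_X]^2}{\E f_X^2}\ge e^{-272\eps^2k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k=\lfloor\kappa/544\rfloor$. Since $\kappa\ge1024\log m>544$, we have $k\ge\kappa/1088$. Also $k\le n$, because $Q\ge2$. Set
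\[
R=S+\lceil k\log_2n\rceil+4,\qquad\delta=R^{-10}/2,\qquad\beta=Q^{-k/2},\qquad\rho=m^{-1/2}.
\]
We have $R\le S+\kappa\log n$, so $m\ge R^C$.

Lemma~\ref{lem:hide} applies for large $C$. Indeed, $24k^3(S+k+1)\le\kappa^3(S+\kappa)$, and $10e^{-4\eps^2k}\le10m^{-1/272}\le\delta$, and $e^{-272\eps^2k}\ge m^{-1/2}$.

Let $T$ be the smallest power of $R$ that is at least $Q^{k/28}$. Since $Q^{k/4}\ge2^{k/4}\ge m^{1/7}$, for large $C$ we get
\[
\beta T^7\le R^7Q^{-k/4}\le R^7m^{-1/7}\le\delta .
\]
In particular $T\le1/\beta\le n^k$, so $R\ge S+\log_2T+2$. Lastly, $\rho m=\sqrt m\ge R$. Proposition~\ref{prop:lift} now gives the theorem, as $T\ge Q^{k/28}\ge Q^{\kappa/C}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:square}]
Under $\cD$, let each coordinate be $0$ independently with probability $\alpha/2$. Markov's inequality for $1-\langle p,x\rangle$ gives \eqref{eq:lambda} with $\lambda=1-\alpha$. Let $C_K=\{x:\sum_{i\in K}x_i\le\alpha k\}$, so that games with columns in $C_K$ have value at most $\alpha$. Set
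\[
k=\Bigl\lfloor\frac{\log n}{13\log(4/\alpha)}\Bigr\rfloor,\qquad R=\lceil2n^{1/12}\rceil,\qquad\delta=R^{-10}/2 .
\]

Fix a summary, and define $a_c$, $\Sigma'$ and $\pi$ as in Lemma~\ref{lem:hide}. For $c\in\Sigma'$, let $P_c$ be the distribution with density $g_c/a_c$ relative to $\cD$. Start from $P_c$ and reveal $K$ group by group. When row $i$ is revealed, condition on $x_i=0$ if this event currently has probability at least $\alpha/4$, and skip $i$ otherwise. The current distribution is always at most $2^{S+2}(4/\alpha)^k\cD$. By Lemma~\ref{lem:entropy}, only $O_\alpha(S+k)$ rows would be skipped. So each step is a skip with conditional probability at most $n^{-1/2}$.

Call $K$ \emph{bad for $c$} if more than $\alpha k$ rows are skipped. This holds for at most a fraction $\beta_0=2^kn^{-\alpha k/2}$ of the targets. If $K$ is not bad for $c$, then $P_c(C_K)\ge(\alpha/4)^k\ge n^{-1/13}$.

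Let $W$ consist of the targets that are bad for a set of states of $\pi$-measure more than $\delta/2$. Then $\mu(W)\le\beta:=2\beta_0/\delta$. If $K\notin W$ and $\pi(\Gamma)>\delta$, the states in $\Gamma$ for which $K$ is not bad have $\pi$-measure at least $\delta/2$. Therefore
\[
\E[\mathbf 1_{C_K}g_\Gamma]\ge\sum_{c\in\Gamma\cap\Sigma'}a_cP_c(C_K)\ge\rho:=\frac\delta8\,n^{-1/13}.
\]
The instance is thus $(\beta,\delta,\rho)$-hiding, with $\beta=n^{-\Theta_\alpha(\log n)}$ and $\rho n=\Omega(n^{1/6-1/13})\ge R$. Let $T$ be the largest power of $R$ with $\beta T^7\le\delta$. Then $T=n^{\Theta_\alpha(\log n)}$ and $R\ge S+\log_2T+2$ for large $n$. Apply Proposition~\ref{prop:lift} with $m=n$.
\end{proof}

\subsection{Exhaustive search is optimal}

The matching algorithm enumerates the supports of the sparse strategies of \cite{Alt94,LY94}.

\begin{proposition}[exhaustive search]\label{prop:search}
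Let $\eps\in(0,1)$, $\kappa=\eps^{-2}\log m$ and $s\in[n]$. A deterministic algorithm with $O(\kappa s\log(n/\eps))$ bits reaches the value of every $n\times m$ game up to $\eps$ within $O(\eps^{-2}\log n)\cdot\lceil n/s\rceil^{O(\kappa)}$ rounds.
\end{proposition}
\begin{proof}
Sample $k=\lceil8\eps^{-2}\log(2m)\rceil$ rows from an optimal strategy. By Hoeffding's inequality and a union bound, with positive probability their average has loss at most $v(A)+\eps/4$ on every column. Fix such a sample for the analysis.

The algorithm splits the rows into $\lceil n/s\rceil$ groups of size at most $s$. For each $k$-tuple of groups in turn, it runs MWU on their union for $L$ rounds, with $\eta=\eps/4$ in Lemma~\ref{lem:mwu}. One union contains the sample. During that phase the average loss is at most $v(A)+\eps/4+2\eta<v(A)+\eps$.
\end{proof}

\begin{corollary}\label{cor:tight}
Let $\eps\le1/32$, and let $C$ be a large enough constant. Suppose that $m\ge(S+\kappa\log n)^C$ and $C\kappa\log n\le S\le n/(\kappa\log n)^5$. Then the best deterministic $S$-bit algorithm needs $(n/S)^{\Theta(\kappa)}$ rounds in the worst case to reach the value up to $\eps$.
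\end{corollary}
\begin{proof}
In Theorem~\ref{thm:main} we have $Q\ge n/(2\kappa^3S)\ge(n/S)^{1/5}\ge2$. In Proposition~\ref{prop:search}, take $s=\lfloor S/(C\kappa\log n)\rfloor$, so that $\lceil n/s\rceil=(n/S)^{O(1)}$.
\end{proof}

\subsection{Regret of deterministic algorithms}

For regret, the target is a single row. There are then few enough targets for a union bound, and the guard lemma is not needed.

\begin{proposition}[regret]\label{prop:regret}
Let $m\ge4n(S+\log_2T+1)$. For every deterministic $S$-bit algorithm there is a game $A\in\{0,1\}^{n\times m}$ in which Bob can force regret at least $(1/2-(S+2)/n)T$ over $T$ rounds.
\end{proposition}
\begin{proof}
Let $(j,x)$ be uniform in $[m]\times\{0,1\}^n$. For each row $i$, set $U^i_T=0$. Let $U^i_{t-1}(\sigma)$ be the largest $u$ such that
\[
Y^i=\langle p_t(\sigma),x\rangle-x_i+U^i_t\bigl(\tau_t(\sigma,j,x)\bigr)
\]
is at least $u$ with probability at least $1/(4n)$. Then $\Pr[Y^i>U^i_{t-1}(\sigma)]<1/(4n)$.

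Fix $t$ and $\sigma$. With probability at least $1/4$, we have both $\langle p_t(\sigma),x\rangle\ge1/2$ and $Y^i\le U^i_{t-1}(\sigma)$ for all $i$. So there are $j$ and $\sigma'$ such that at least $2^{n-S-2}$ columns $x$ satisfy these conditions and lead to $\sigma'$. At most $S+2$ coordinates equal $1$ on all of these columns. For every other $i$, use such a column with $x_i=0$. Averaging over all $i$ gives
\[
\frac1n\sum_iU^i_{t-1}(\sigma)\ge\frac12-\frac{S+2}n+\frac1n\sum_iU^i_t(\sigma').
\]
By induction, some $i$ has $U^i_0(\sigma_0)\ge(1/2-(S+2)/n)T$. Draw $m$ uniform columns. Since $T2^Se^{-m/(4n)}<1$, some draw contains, for every $(t,\sigma)$, a pair $(j,A_j)$ with $Y^i\ge U^i_{t-1}(\sigma)$. Bob plays these columns. The inequalities telescope, and the regret against row $i$ is at least $U^i_0(\sigma_0)$.
\end{proof}

\section{Randomized algorithm against adaptive adversary}\label{sec:rand}

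In this section Bob may also play mixed strategies, so $\ell_t$ is any convex combination of columns.

\begin{theorem}\label{thm:rand}
Let $\eps\in(0,1)$. There is a randomized algorithm that always uses $\widetilde O(\eps^{-9}\log m)$ bits and has expected regret at most $\eps T$, in every $n\times m$ game and for every $T\ge T_0=O(\eps^{-2}n\log n)$.
\end{theorem}

\subsection{The algorithm}

\paragraph{Parameters}
Let $\eta=\eps/24$, and let $L$ be as in Lemma~\ref{lem:mwu}. An \emph{epoch} consists of $L$ rounds. Put
\[
B=\lceil20\eps^{-1}\log_2n\rceil,\quad r=\lceil\eta^{-2}\log(2n)\rceil,\quad d=r\log m+\log(24n/\eps),\quad q=2B^7d/n,
\]
and $T_0=nL$. If $q\ge1$, there is room to run MWU on all experts in every epoch, with regret at most $2\eta(T+L)\le\eps T$. So assume $q<1$.

Let $H\ge1$ be the largest integer with $B^H\le n/B$. The algorithm restarts after every \emph{run} of $N=B^H$ epochs. For $0\le h\le H$, the run is divided into consecutive \emph{blocks of level $h$}, each with $B^h$ epochs. Set $\theta_h=(4h+1)/B$, and note that $\theta_H\le\eps/4$.

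\paragraph{Beating the pool}
In epoch $b$, Alice runs MWU afresh on a pool $P_b\subseteq[n]$. Let $z_b(i)$ be the average rounded loss of expert $i$ in this epoch. The set of experts that \emph{beat the pool} is
\[
F_b=\Bigl\{i:\ z_b(i)<\min_{i'\in P_b}z_b(i')-4\eta\Bigr\}.
\]
An expert is \emph{heavy} in a window of $B^h$ consecutive epochs if it beats the pool in at least $\theta_hB^h$ of them. A window need not be a block.

\paragraph{Algorithm description}
At the start of a run, expert $1$ joins the pool, and so does every other expert independently with probability $q$. These experts stay for the whole run. Each epoch $b$ then proceeds as follows.
\begin{enumerate}
\item For each $i\in[n]$ and each label $h\in\{0,\dots,H-1\}$, create a \emph{scout} $(i,b,h)$ independently with probability $q$. A scout is never played. It counts the epochs since its creation in which $i$ beats the pool.
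\item Play MWU on the pool for $L$ rounds.
\item Test each scout that has now lived for exactly $B^g$ epochs, for some $g\ge0$. Evict it unless its expert is heavy in the window formed by these epochs.
\item For each $h$ such that a block of level $h$ ends now, \emph{publish} the surviving scouts with label $h$. That is, delete them and keep their experts in the pool for the next $B^{h+1}$ epochs.
\end{enumerate}
If the number of stored records would exceed the bound of Lemma~\ref{lem:memory}, Alice clears them and plays expert $1$ until the run ends. We analyse one run without this cap, and count reaching the cap as a failure.

\subsection{Analysis of the algorithm}

We use two observations.

\paragraph{Independence}
Let $J$ be a block of level $h<H$. Scouts with label $h$ that are created during $J$ have no effect on play until $J$ ends. So once all other coins of Alice and Bob are fixed, the sets $F_b$ are determined up to the end of $J$, while the coins that create these scouts are still independent.

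\paragraph{Few loss vectors}
Let $\cV$ be the set of averages of $r$ columns, with repetitions allowed. Then $|\cV|\le m^r$. By Hoeffding's inequality, every convex combination of columns is within $\eta$ of a member of $\cV$ in each coordinate. Hence each $z_b$ is within $2\eta$ of some $w\in\cV$, and for this $w$,
\begin{equation}\label{eq:order}
w(i)<w(i')\qquad\text{for all }i\in F_b\text{ and }i'\in P_b .
\end{equation}

\begin{lemma}[few heavy experts]\label{lem:heavy}
Except with probability $3Nm^re^{-d}$, for every $0\le h\le H$, every window of $B^h$ epochs in the run has at most $B^{5-h}d/q$ heavy experts.
\end{lemma}
\begin{proof}
Fix $w\in\cV$. The initial pool misses all of the $\lceil d/q\rceil$ experts with the smallest values under $w$ with probability at most $e^{-d}$. If this happens for no $w$, then \eqref{eq:order} gives $|F_b|\le d/q$ for all $b$. This settles $h=0$.

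Let $J$ be a block of level $h<H$. Let $V_J$ be the set of experts that beat the pool in at least $(\theta_h+1/B)B^h$ epochs of $J$. Fix $i\in V_J$. Call an epoch $b\in J$ \emph{safe} if $i$ beats the pool in at least a $\theta_h$ fraction of every interval $[b,b']\subseteq J$. Scanning $J$ from the left, we can cover the unsafe epochs by disjoint intervals in which this fraction is below $\theta_h$. So $i$ beats the pool at most $\theta_hB^h$ times in the covered epochs, and at least $B^{h-1}$ epochs are safe.

A scout $(i,b,h)$ with $b$ safe passes all its tests, because $\theta_g\le\theta_h$ for $g\le h$. By independence, given the other coins, the members of $V_J$ are published with label $h$ independently, each with probability at least $1-\exp(-qB^{h-1})$.

Put $s=B^{1-h}d/q$. If $|V_J|\ge s$, then for each $w\in\cV$, the $\lceil s\rceil$ members of $V_J$ with the smallest values under $w$ all go unpublished with probability at most $e^{-d}$. There are at most $2N$ blocks. So, except with the stated probability, neither this nor the event of the first paragraph occurs for any $J$ and $w$. By \eqref{eq:order},
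\[
|V_J\cap F_b|\le s\qquad\text{for each of the }B^{h+1}\text{ epochs }b\text{ after }J.
\]
Let $J'$ be a block of level $h$ within these epochs. Each member of $V_{J'}$ lies in $F_b$ for at least $B^{h-1}$ of the $B^h$ epochs $b\in J'$. Double counting gives $|V_J\cap V_{J'}|\le Bs$.

A window of $B^{h+1}$ epochs consists of at most $B$ blocks of level $h$ and at most $B^h$ other epochs. An expert that lies in $V_J$ for at most one of these blocks beats the pool at most
\[
2B^h+B(\theta_h+1/B)B^h=(\theta_h+3/B)B^{h+1}<\theta_{h+1}B^{h+1}
\]
times in the window. So every heavy expert lies in two of the sets $V_J$, and there are at most $B^2\cdot Bs=B^{5-(h+1)}d/q$ heavy experts.
\end{proof}

\begin{lemma}[memory bound]\label{lem:memory}
With probability at least $1-\eps/4$, the conclusion of Lemma~\ref{lem:heavy} holds and the algorithm stores $O(H^2B^7d)$ scouts and pool records throughout the run.
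\end{lemma}
\begin{proof}
We use the Chernoff bound in the following form: a sum of independent indicators with mean at most $M$ exceeds $6M$ with probability at most $2^{-6M}$. The initial pool, and the new scouts of any one epoch and label, have mean size at most $1+qn=1+2B^7d$. So each has size $O(B^7d)$ except with probability $e^{-d}$.

Fix an epoch and a label $h$, and let $J$ be the current block of level $h$. Fix all coins except those that create scouts with label $h$ during $J$. This determines the set of pairs $(i,b)$ whose scout would be alive after Step 3 of the epoch. It also determines whether the bound of Lemma~\ref{lem:heavy} holds for the windows completed so far. Suppose that it does. A pair whose age lies in $[B^g,B^{g+1})$ has passed the test at age $B^g$. So there are at most $B^{g+1}\cdot B^{5-g}d/q=B^6d/q$ such pairs for each $g<H$. The expected number of surviving scouts is therefore at most $HB^6d$, and the number exceeds $6HB^6d$ with probability at most $e^{-d}$.

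Together with Lemma~\ref{lem:heavy}, and since $HN\le n$, the total failure probability is at most
\[
3Nm^re^{-d}+(1+2HN)e^{-d}\le6nm^re^{-d}=\eps/4 .
\]
Barring failure, each label has $O(B^7d)$ scouts at any time. Each label also has at most $B$ published batches in the pool, of size at most $6HB^6d$ each.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
A record consists of an index and a constant number of counters, and takes $O(\log(n/\eps))$ bits. Since $B=\widetilde O(1/\eps)$ and $d=\widetilde O(\eps^{-2}\log m)$, the cap gives the memory bound.

Consider a complete run in which the event of Lemma~\ref{lem:memory} holds. As $N>n/B^2$, the number of experts that are heavy in the whole run is at most $B^5d/(qN)=n/(2B^2N)<1$. So each expert $i$ beats the pool in fewer than $\theta_HN\le\eps N/4$ epochs. In any other epoch $b$, Alice's average loss is at most
\[
\min_{i'\in P_b}z_b(i')+2\eta\le z_b(i)+6\eta=z_b(i)+\eps/4,
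\]
and $z_b(i)$ is at most the true average loss of $i$. The regret of the run is thus at most $\eps NL/2$.

Failures add at most $\eps NL/4$ per run in expectation. A final incomplete run has at most $NL\le nL/B\le\eps T/4$ rounds. The total regret is at most the sum of the regrets of the runs, so its expectation is at most $\eps T$.
\end{proof}

\section{Conclusion}\label{sec:con}

We have shown that a deterministic learner with $n^{0.99}$ bits reaches the value of a polynomial-size game essentially no faster than exhaustive search. With private coins, polylogarithmic space and a near-linear number of rounds suffice even for low regret.

Several questions remain.
\begin{enumerate}[(i)]
\item We do not settle the case of a learner who tosses fresh coins but whose memory is visible to Bob. The sets $E(t,\sigma)$ then become winning probabilities, and the guard lemma does not apply to them.
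\item Theorem~\ref{thm:main} needs $m$ to be a large power of $S$. Does Theorem~\ref{thm:square} hold with $n^{0.99}$ bits?
\item Our Bob is defined by backward induction over all of Alice's states. Can a computationally efficient opponent force the same delay?
\item For randomized learners in polynomial-size games, the memory needed for average regret $\eps$ lies between $\Omega(\min\{\eps^{-1}\log n,n\})$ and $\widetilde O(\eps^{-9})$. What is the right exponent?
\end{enumerate}

\end{document}
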